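\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\newenvironment{smallbmatrix}{\left[\begin{smallmatrix}}{\end{smallmatrix}\right]}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{On the overshoot of dissipative Hamiltonian descriptor systems}
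\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how far the state $Ex$ of a dissipative Hamiltonian differential-algebraic equation $\ddt Ex=(J-R)Qx$ can grow when $J$ and $R$ are fixed and the nonnegative Hamiltonian given by $E$ and $Q$ is arbitrary. For $J-R\neq0$, a bound independent of the Hamiltonian exists if and only if $R$ is positive definite. In that case the optimal bound in the norm induced by $R^{-1}$ is
\[
\sqrt{1+k_1^2}\,\Big(\frac{1}{2\pi}\log(1+h)+O(1)\Big).
\]
Here $\pm ik_j$ are the eigenvalues of $R^{-1}J$, the number $h$ is the Hirsch index of $k_1\geq k_2\geq\dots$, and the error term is bounded by an absolute constant. We also characterize the maximally dissipative subspaces whose regular products with nonnegative Lagrangian subspaces are all stable. If such a subspace is not lossless, the square of the same constant is the optimal bound for the growth of the dissipated power.
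\end{abstract}

\section{Introduction}

We study \emph{dissipative Hamiltonian differential-algebraic equations} (dH DAEs)
\begin{align}
\label{dh}
\ddt Ex(t)=(J-R)Qx(t)
\end{align}
with coefficients $E,J,R,Q\in\R^{n\times n}$ such that
\begin{align}
\label{cond}
J=-J^T,\quad R=R^T\geq0,\quad Q^TE=E^TQ\geq0,
\end{align}
see \cite{MMW18}. The pair $(J,R)$ models the interconnection and the losses. The pair $(E,Q)$ models the energy storage, with Hamiltonian $\frac12x^TQ^TEx$.

Because the Hamiltonian is only semidefinite, \eqref{dh} may have unbounded solutions. Gernandt and Haller \cite[Cor.~5.2]{GH21} proved that it is stable if its pencil is regular and $\ker Q\subseteq\ker E$. Their kernel condition involves the storage alone. So does the estimate which one obtains from the energy: for $E=I$ and $Q>0$, solutions grow at most by the factor $(\|Q\|\|Q^{-1}\|)^{1/2}$, whatever $J$ and $R$ are. This factor tends to infinity as the Hamiltonian degenerates. Here we exchange the roles of the two pairs. \emph{Which $(J,R)$ keep the state bounded uniformly over all Hamiltonians, and what is the best bound?}

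Our first goal is to answer this question. Apart from the trivial case $J=R=0$, a uniform bound exists precisely if $R>0$. For $R>0$ we define the \emph{overshoot} $\Omega(J,R)$ as the least $M$ such that
\[
\|R^{-1/2}Ex(t)\|\leq M\|R^{-1/2}Ex(0)\|,\quad t\geq0,
\]
holds for all $(E,Q)$ as in \eqref{cond} and all solutions of \eqref{dh}. Let $\pm ik_1,\dots,\pm ik_m$ with $k_1\geq\dots\geq k_m>0$ be the nonzero eigenvalues of $R^{-1}J$, put $k_j\coloneqq0$ for $j>m$, and set
\begin{align}
\label{muh}
\mu\coloneqq\sqrt{1+k_1^2},\qquad h\coloneqq\#\{j\geq1~|~k_j\geq j\}.
\end{align}
Thus $h$ is formed from the $k_j$ in the way the Hirsch index \cite{Hir05} is formed from citation counts. In Theorem~\ref{thm:main} we prove, with an absolute constant $c$, that
\begin{align}
\label{main}
\max\Big\{1,\ \frac{\log(1+h)}{2\pi}-c\Big\}\leq\frac{\Omega(J,R)}{\mu}\leq\frac{\log(1+h)}{2\pi}+2.
\end{align}
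Both inequalities hold for each individual pair $(J,R)$ with $R>0$, in every dimension. The general theory of transient growth gives upper bounds of order $n\mu$ and $\mu\log(1+\mu)$, see Remark~\ref{rem:known}. We are not aware of earlier work on $\Omega(J,R)$ itself.

Our second goal is to treat singular $R$ and constraints on the effort $Qx$. For this we use the geometric formulation of \cite{vdSM18,GHR21}, in which $J-R$ becomes a maximally dissipative subspace. We determine the subspaces which yield stability for all nonnegative Hamiltonians that lead to a regular DAE. For these, \eqref{main} describes the largest possible increase of the dissipated power, provided that there is any dissipation.

Section~\ref{sec:pre} fixes the notation and a normal form. The upper bound in \eqref{main} is proved in Section~\ref{sec:upper}, together with a version for descriptor systems with inputs. In Section~\ref{sec:lower} we construct Hamiltonians which give the lower bound, and Section~\ref{sec:geo} deals with the geometric formulation.

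\section{Preliminaries}
\label{sec:pre}

As in \cite{GH21}, solutions and inputs are smooth functions on $\R$, and a DAE $\ddt Ex=Ax$ with $E,A\in\R^{n\times n}$ is \emph{stable} if every solution is bounded on $[0,\infty)$. By \cite[Prop.~3.2]{GH21} this holds if and only if $sE-A$ is regular, it has no eigenvalue with positive real part, and its eigenvalues on the imaginary axis are semi-simple.

The Euclidean norm is denoted by $\|\cdot\|$, and $\|z\|_X\coloneqq(z^*Xz)^{1/2}$ for $X>0$. The same symbols are used for the induced matrix norms. Inequalities between matrices include their symmetry, and $X^\dagger$ is the pseudo-inverse. A pair $(E,Q)$ is called \emph{admissible} if $Q^TE=E^TQ\geq0$. All constants implied by $O(\cdot)$ are absolute. We abbreviate
\[
D\coloneqq J-R.
\]

If $R>0$, we may replace $(E,J,R,Q)$ by $(R^{-1/2}E,R^{-1/2}JR^{-1/2},I,R^{1/2}Q)$. This preserves admissibility, the solutions, the numbers $k_j$ and the overshoot. For the rest of this section let therefore $R=I$. By the normal form of skew-symmetric matrices there are $U_1,\dots,U_m\in\R^{n\times2}$ whose columns together form an orthonormal basis of $(\ker J)^\perp$ and which satisfy
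\begin{align}
\label{planes}
JU_j=k_jU_jJ_0,\qquad J_0\coloneqq\begin{smallbmatrix}0&-1\\1&0\end{smallbmatrix}.
\end{align}
Each plane $\ran U_j$ reduces $D$, and $D$ acts on it as $(1+k_j^2)^{1/2}$ times a rotation. In particular, $\|D\|=\mu$. Changing the sign of one basis vector in each plane shows that $D^T$ is orthogonally similar to $D$.

For $Q\geq0$ we introduce the transfer function and the step response
\[
G(s)\coloneqq Q(sI-DQ)^{-1},\qquad S(t)\coloneqq\int_0^tQ\exp(\tau DQ)\dd\tau.
\]
The Laplace transform of $S$ is $G(s)/s$. Since $D+D^T=-2I$, we have
\begin{align}
\label{step}
\exp(tDQ)=I+DS(t)=-\tfrac12D^T-\tfrac12D\big(I-2S(t)\big).
\end{align}
If $Q>0$, then $G(s)=(sQ^{-1}-D)^{-1}$. For $\re s\geq0$ and $v=(sQ^{-1}-D)x$ we have $\re x^*v\geq\|x\|^2$, and hence $\|x\|\leq\|v\|$ and $\|v-2x\|\leq\|v\|$. Therefore the eigenvalues of $DQ$ have negative real part and
\begin{align}
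\label{contr}
\|G(s)\|\leq1,\qquad\|I-2G(s)\|\leq1\qquad\text{for }\re s\geq0.
\end{align}
By continuity, $DQ$ has no eigenvalue with positive real part if $Q\geq0$.

\section{Bounds which are independent of the Hamiltonian}
\label{sec:upper}

Hamiltonians of rank one already show that a uniform bound for the state requires $R>0$.

\begin{prop}
\label{prop:nec}
Let $J=-J^T$, $R\geq0$ and $D\neq0$. If $\|\exp(DQ)\|\leq M$ for some $M$ and all $Q\geq0$, then $R>0$.
\end{prop}
\begin{proof}
For $q\in\R^n$ we have $(Dqq^T)^2=-(q^TRq)Dqq^T$, so that
\begin{align}
\label{rankone}
\exp(tDqq^T)=I+\Big(\int_0^t\ee^{-\tau q^TRq}\dd\tau\Big)Dqq^T.
\end{align}
Letting $t\to\infty$ gives $\|Dq\|\|q\|\leq(M+1)q^TRq$. Suppose that $Rv=0$ for some $v\neq0$. The choice $q=v$ yields $Dv=0$. Now take $w$ with $Dw\neq0$ and $q=w+\sigma v$. Then $\|Dw\|\|w+\sigma v\|\leq(M+1)w^TRw$ for all $\sigma\in\R$, which is impossible.
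\end{proof}

The next lemma is the main step towards the upper bound, and it is where the index $h$ enters. It bounds the energy stored under harmonic forcing, integrated over one octave of frequencies. The planes with small $k_j$ are handled by a pointwise estimate. The other planes contribute a bounded amount each, however large $k_j$ is.

\begin{lem}
\label{lem:octave}
Let $R=I$, $Q>0$ and $C\coloneqq Q^{-1}$. For all $N>0$ and all unit vectors $v\in\R^n$ we have
\[
\int_N^{2N}\|G(i\omega)v\|_C^2\dd\omega\leq15(1+h).
\]
The same holds with $G(i\omega)^T$ in place of $G(i\omega)$.
\end{lem}
\begin{proof}
Transposing $G$ amounts to replacing $J$ by $-J$, so it suffices to prove the first claim. Let $\Vc\subseteq\C^n$ be the orthogonal complement of the columns of $U_1,\dots,U_h$, and let $P$ be the orthogonal projector onto $\Vc$. From $k_{h+1}<h+1$ we get
\[
\|PD\|\leq\sqrt{1+(h+1)^2}\leq h+\tfrac32.
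\]
Put $\lambda\coloneqq(h+\frac52)/N$ and $W\coloneqq C+\lambda I$. Let $\omega\geq N$ and $x\coloneqq G(i\omega)v$. Then $\|x\|\leq1$ by \eqref{contr}, and $i\omega Cx=v+Dx$. Hence $\|PCx\|\leq\lambda$ and $\|PWx\|\leq2\lambda$.

We decompose $x$ orthogonally with respect to the inner product given by $W$. Its component $y$ in $\Vc$ satisfies
\[
\|y\|_W^2=y^*Wx=y^*PWx\leq2\lambda\|y\|\leq2\sqrt\lambda\,\|y\|_W,
\]
that is, $\|y\|_W^2\leq4\lambda$. Choose $Y\in\R^{n\times2h}$ whose columns form a $W$-orthonormal basis of the $W$-orthogonal complement of $\Vc$. This matrix does not depend on $\omega$, and $Y^TWY=I$ implies $\lambda\|Y\|^2\leq1$. Thus
\begin{align}
\label{split}
\|x\|_C^2\leq\|x\|_W^2=\|y\|_W^2+\|Y^TCx+\lambda Y^Tx\|^2\leq6\lambda+2\|Y^TCx\|^2.
\end{align}

Let $f$ be a column of $Y$, and let $\xi$ solve $C\dot\xi=D^T\xi$ with $\xi(0)=f$. The function $\xi$ is real and decays exponentially, its Laplace transform is $G(s)^TCf$, and $\ddt\|\xi\|_C^2=-2\|\xi\|^2$. Plancherel's theorem gives
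\begin{align*}
\int_0^\infty|f^TCG(i\omega)v|^2\dd\omega&\leq\int_0^\infty\|G(i\omega)^TCf\|^2\dd\omega\\
&=\pi\int_0^\infty\|\xi(t)\|^2\dd t=\frac\pi2\|f\|_C^2\leq\frac\pi2.
\end{align*}
There are $2h$ columns. Integrating \eqref{split} over $[N,2N]$ therefore yields the bound $6\lambda N+2\pi h=(6+2\pi)h+15\leq15(1+h)$.
\end{proof}

We can now treat the case $E=I$.

\begin{prop}
\label{prop:ode}
Let $R=I$. Then for all $Q\geq0$ and $t\geq0$
\[
\|\exp(tDQ)\|\leq\mu\Big(\frac{\log(1+h)}{2\pi}+2\Big).
\]
\end{prop}
\begin{proof}
By scaling and continuity we may assume $t=1$ and $Q>0$. In view of \eqref{step} it is enough to show
\begin{align}
\label{allpass}
\|I-2S(1)\|\leq\tfrac1\pi\log(1+h)+3.
\end{align}
Fix unit vectors $v,w\in\R^n$ and let $\varphi(s)\coloneqq w^T(I-2G(s))v$. This is a real rational function, and $|\varphi(s)|\leq1$ for $\re s\geq0$ by \eqref{contr}. Laplace inversion gives
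\[
w^T(I-2S(1))v=\frac1{2\pi i}\int_\Gamma\varphi(s)\frac{\ee^s}{s}\dd s.
\]
Here the integral is improper, and $\Gamma$ runs up the imaginary axis and passes to the right of the origin on a half circle of radius $\frac12$. The half circle contributes at most $\frac12\ee^{1/2}$ in modulus. With $\psi(\omega)\coloneqq\varphi(i\omega)$, the two rays together contribute at most
\[
\frac1\pi\Big|\int_{1/2}^\infty\psi(\omega)\frac{\ee^{i\omega}}{\omega}\dd\omega\Big|.
\]
We split this integral at $N\coloneqq62(1+h)$. The part over $[\frac12,N]$ has modulus at most $\log(2N)$. For the other part, $G'=-GCG$ with $C=Q^{-1}$ implies
\[
|\psi'(\omega)|=2|w^TG(i\omega)CG(i\omega)v|\leq\|G(i\omega)^Tw\|_C^2+\|G(i\omega)v\|_C^2.
\]
Integrating by parts and applying Lemma~\ref{lem:octave} on the intervals $[2^lN,2^{l+1}N]$, we obtain
\[
\Big|\int_N^\infty\psi(\omega)\frac{\ee^{i\omega}}{\omega}\dd\omega\Big|\leq\frac2N+\int_N^\infty\frac{|\psi'(\omega)|}{\omega}\dd\omega\leq\frac2N+\sum_{l=0}^\infty\frac{30(1+h)}{2^lN}\leq1.
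\]
Since $\frac12\ee^{1/2}+\frac1\pi(\log124+1)<3$, this proves \eqref{allpass}.
\end{proof}

Algebraic constraints do not increase the overshoot. This is shown next, without any assumption on the regularity of the pencil. The second norm in the statement will be needed in Section~\ref{sec:geo}.

\begin{prop}
\label{prop:dae}
Let $J=-J^T$ and $R>0$. Then
\begin{align}
\label{sup}
\Omega(J,R)=\sup_{Q>0}\|\exp(DQ)\|_{R^{-1}}=\sup_{Q>0}\|\exp(QD)\|_R<\infty.
\end{align}
If $(E,Q)$ is admissible, $B$ is a real matrix with $n$ rows and $\ddt Ex=DQx+Bu$, then
\begin{align}
\label{input}
|Ex(t)|\leq\Omega(J,R)\Big(|Ex(0)|+\int_0^t|Bu(\tau)|\dd\tau\Big),\quad t\geq0,
\end{align}
for each of the two norms $|z|=\|z\|_{R^{-1}}$ and $|z|=\|D^{-1}z\|_R$.
\end{prop}
\begin{proof}
We may assume $R=I$. The first supremum in \eqref{sup} is finite by Proposition~\ref{prop:ode}; call it $M$. It equals the second one, because $\exp(QD)^T=\exp(D^TQ)$ and $D^T$ is orthogonally similar to $D$. Neither supremum changes if all $Q\geq0$ are allowed. As $D^{-1}\exp(tDQ)D=\exp(tQD)$, the matrices $\exp(tDQ)$ with $t\geq0$ and $Q\geq0$ are bounded by $M$ in both norms.

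Now let $(E,Q)$ be admissible and $\varepsilon>0$. We use a Yosida regularization. The matrix $W\coloneqq Q^T(E+\varepsilon Q)$ is positive semidefinite with $\ker W=\ker Q$. Hence
\[
Q_\varepsilon\coloneqq QW^\dagger Q^T\geq0\quad\text{satisfies}\quad Q_\varepsilon(E+\varepsilon Q)=QW^\dagger W=Q.
\]
Consequently, $z_\varepsilon\coloneqq(E+\varepsilon Q)x$ solves $\dot z_\varepsilon=DQ_\varepsilon z_\varepsilon+Bu+\varepsilon Q\dot x$, and variation of constants gives
\[
|z_\varepsilon(t)|\leq M\Big(|z_\varepsilon(0)|+\int_0^t|Bu(\tau)+\varepsilon Q\dot x(\tau)|\dd\tau\Big).
\]
Letting $\varepsilon\to0$ proves \eqref{input} with the constant $M$. In particular, $\Omega(J,R)\leq M$. The admissible pairs $(I,Q)$ with $Q>0$ give the reverse inequality.
\end{proof}

\begin{rem}
\label{rem:known}
Whether the product of a given matrix with every positive definite matrix is stable is the classical question of $H$-stability, see \cite{CS63}. It concerns eigenvalues only, as do the results on dH pencils in \cite{MMW18}.

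General estimates for transient growth start from the resolvent. For $R=I$ and $Q>0$, \eqref{step} and \eqref{contr} give $\|s(sI-DQ)^{-1}\|\leq\mu$ for $\re s>0$. The sharp form of the Kreiss matrix theorem \cite{LT84,Spi91} turns this into $\Omega(J,R)\leq\ee n\mu$. The contour estimates for analytic semigroups turn it into $\Omega(J,R)=O(\mu\log(1+\mu))$, cf.\ \cite{Sch16}.

The integration by parts in the proof of Proposition~\ref{prop:ode} is the device of LeVeque and Trefethen \cite{LT84}. In \cite{LT84,Spi91} the variation of a rational function is then bounded by its degree, and Lemma~\ref{lem:octave} takes the place of that bound. We always have $h\leq\min\{k_1,n/2\}$, and $h$ may stay bounded while $k_1$ and the rank of $J$ both tend to infinity.
\end{rem}

\section{Hamiltonians with large overshoot}
\label{sec:lower}

In this section we show that the logarithm, including its coefficient, is attained for every $(J,R)$ with $R>0$. We choose $Q$ so that $h-1$ of the planes in \eqref{planes} become weakly damped resonators, all coupled to one direction in the first plane. The following lemma computes the step response of this arrangement.

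\begin{lem}
\label{lem:reson}
Let $N\geq1$ be an integer and $\omega_j\coloneqq2\pi(j-\frac34)$ for $j\geq1$. Let $0<\alpha_j\leq\omega_j/N$ for $j=1,\dots,N$, and put
\[
Z(s)\coloneqq\sum_{j=1}^N\Big(\frac{2}{s+\alpha_j-i\omega_j}+\frac{2}{s+\alpha_j+i\omega_j}\Big),\qquad g\coloneqq\frac{Z}{1+Z}.
\]
Then
\begin{align}
\label{reson}
\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}g(s)\frac{\ee^s}{s}\dd s=\frac{\log N}{2\pi}+O(1).
\end{align}
\end{lem}
\begin{proof}
Throughout the proof $s=1+i\omega$ with $\omega\geq0$, so that $|\ee^s/s|=O(1/(1+\omega))$. By symmetry, the left-hand side of \eqref{reson} equals
\[
\frac1\pi\re\int_0^\infty g(s)\frac{\ee^s}{s}\dd\omega.
\]
From $\re Z(s)>0$ we get $|g(s)|\leq\min\{1,|Z(s)|\}$, and $|Z(s)|\leq8N/\omega$ for $\omega\geq4\pi N$. Hence $g(s)=O(N/\omega)$ for $\omega\geq N$, and this range contributes $O(1)$.

For $0\leq\omega\leq N$ we compare $Z$ and $g$ with
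\[
Z_0(s)\coloneqq\coth\Big(\frac s2-\frac{i\pi}{4}\Big),\qquad g_0(s)\coloneqq\frac{Z_0(s)}{1+Z_0(s)}=\frac{1+i\ee^{-s}}{2}.
\]
The partial fraction expansion of $\coth$ reads
\[
Z_0(s)=\sum_{j=1}^\infty\Big(\frac{2}{s-i\omega_j}+\frac{2}{s+i\omega_j+i\pi}\Big).
\]
We pass from $Z$ to $Z_0$ in three steps.

First, we replace all $\alpha_j$ by zero. Since $|\omega+\omega_j|\geq|\omega-\omega_j|$, this changes $Z(s)$ by at most
\[
\sum_{j=1}^N\frac{4\alpha_j}{1+(\omega-\omega_j)^2}\leq\frac4N\sum_{j=1}^N\frac{\omega+|\omega-\omega_j|}{1+(\omega-\omega_j)^2}=O\Big(\frac{\omega+\log(2N)}{N}\Big),
\]
where we used that consecutive $\omega_j$ have distance $2\pi$.

Second, we replace $s+i\omega_j$ by $s+i\omega_j+i\pi$. The change is at most
\[
\sum_{j=1}^\infty\frac{2\pi}{(\omega+\omega_j)^2}=O\Big(\frac1{1+\omega}\Big).
\]

Third, we add the terms with $j>N$. For these $\omega_j\geq2\omega$, so their sum has modulus at most
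\[
\sum_{j>N}\frac{2|2s+i\pi|}{|s-i\omega_j|\,|s+i\omega_j+i\pi|}=O\Big(\frac{1+\omega}{N}\Big).
\]

Both $Z(s)$ and $Z_0(s)$ have positive real part, which implies $|g(s)-g_0(s)|\leq|Z(s)-Z_0(s)|$. Altogether,
\[
\int_0^N\frac{|g(s)-g_0(s)|}{1+\omega}\dd\omega=O\Big(1+\frac{\log^2(2N)}{N}\Big)=O(1).
\]
It remains to compute
\[
\frac1\pi\re\int_0^Ng_0(s)\frac{\ee^s}{s}\dd\omega=\frac1{2\pi}\re\int_0^N\frac{\ee^s}{s}\dd\omega+\frac1{2\pi}\int_0^N\frac{\omega}{1+\omega^2}\dd\omega.
\]
An integration by parts shows that the first term is $O(1)$. The second one equals $\frac1{4\pi}\log(1+N^2)=\frac1{2\pi}\log N+O(1)$.
\end{proof}

We arrive at the main result.

\begin{thm}
\label{thm:main}
There is an absolute constant $c$ such that for all $n$ and all $J,R\in\R^{n\times n}$ with $J=-J^T$ and $R>0$ we have
\[
\mu\max\Big\{1,\ \frac{\log(1+h)}{2\pi}-c\Big\}\leq\Omega(J,R)\leq\mu\Big(\frac{\log(1+h)}{2\pi}+2\Big),
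\]
where $\mu$ and $h$ are given by \eqref{muh}.
\end{thm}
\begin{proof}
We may assume $R=I$. The upper bound follows from Propositions~\ref{prop:ode} and~\ref{prop:dae}. For the lower bound we may assume $J\neq0$, since $\Omega(J,R)\geq1$ always holds.

Fix a unit vector $v\in\ran U_1$. By \eqref{rankone}, $\exp(tDvv^T)\to I+Dvv^T$ as $t\to\infty$. The unit vector $w\coloneqq Jv/k_1$ is orthogonal to $v$, and $w^T(I+Dvv^T)=w^T+k_1v^T$ has norm $\mu$. Hence $\Omega(J,R)\geq\mu$. This settles the case $h\leq1$.

Now let $h\geq2$ and $N\coloneqq h-1$. With $\omega_j$ from Lemma~\ref{lem:reson}, put $\alpha_j\coloneqq\omega_j/k_{j+1}$ for $j=1,\dots,N$. Then $\alpha_j\leq\omega_j/N$, because $k_{j+1}\geq k_h\geq h$. Let $b\coloneqq(2,0,2,0,\dots,2,0)^T\in\R^{2N}$ and define
\[
F\coloneqq vb^T+\begin{bmatrix}\sqrt{\alpha_1}\,U_2&\cdots&\sqrt{\alpha_N}\,U_{N+1}\end{bmatrix}\in\R^{n\times2N},\qquad Q\coloneqq FF^T.
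\]
The planes $\ran U_j$ are mutually orthogonal and reduce $D$, and $v^TDv=-1$. Therefore $F^Tv=b$ and
\[
F^TDF=A_0-bb^T,\qquad A_0\coloneqq\diag(\omega_1J_0-\alpha_1I_2,\dots,\omega_NJ_0-\alpha_NI_2).
\]
Moreover,
\[
b^T(sI-A_0)^{-1}b=\sum_{j=1}^N\frac{4(s+\alpha_j)}{(s+\alpha_j)^2+\omega_j^2}=Z(s).
\]
Using $G(s)=F(sI-F^TDF)^{-1}F^T$ and the Sherman--Morrison formula, we find
\[
v^TG(s)v=b^T(sI-A_0+bb^T)^{-1}b=\frac{Z(s)}{1+Z(s)}.
\]
By Laplace inversion, $v^TS(1)v$ is thus the integral in \eqref{reson}, and so
\[
v^TS(1)v=\frac{\log(1+h)}{2\pi}+O(1).
\]
Since $D$ acts on the reducing subspace $\ran U_1$ as $\mu$ times a rotation, $\|Dy\|\geq\mu|v^Ty|$ holds for all $y\in\R^n$. With \eqref{step} we conclude
\[
\Omega(J,R)\geq\|\exp(DQ)v\|\geq\|DS(1)v\|-1\geq\mu\big(v^TS(1)v-1\big).\qedhere
\]
\end{proof}

The theorem also gives the worst case when only the dimension and a bound for $k_1$ are known.

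\begin{corollary}
\label{cor:worst}
Let $n\geq2$ and $k\geq0$. The supremum of $\Omega(J,R)$ over all $J=-J^T$ and $R>0$ in $\R^{n\times n}$ with $k_1\leq k$ equals
\[
\sqrt{1+k^2}\,\Big(\frac{\log(1+\min\{k,n\})}{2\pi}+O(1)\Big).
\]
\end{corollary}
\begin{proof}
We have $\mu\leq\sqrt{1+k^2}$ and $h\leq\lfloor\min\{k,n/2\}\rfloor$, with equality in both if $k_j=k$ for all $j\leq n/2$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}
By \eqref{sup}, the overshoot is approached by systems with $E=I$ and $Q>0$. These satisfy the kernel condition of \cite{GH21}, so imposing that condition does not lower the constant. The logarithm grows slowly: for $n\leq1000$ we have $h\leq500$, and Theorem~\ref{thm:main} gives $\mu\leq\Omega(J,R)\leq3\mu$.
\end{rem}

\begin{rem}
The construction is modeled on Landau's theorem \cite{Lan13}, by which the $N$th partial sum of a power series that is bounded by one in the unit disk can be as large as $\frac1\pi\log N+O(1)$. The function $Z$ is a lossy version of Foster's form of a reactance \cite{Fos24}. It imitates a delay by one time unit, combined with a quarter turn of the phase, on a frequency band of width $N$. This takes $N$ resonators whose ratio of frequency to damping is about $N$, and $h$ measures how many of these the pair $(J,R)$ can supply.
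\end{rem}

\section{Overshoot of geometric dH DAEs}
\label{sec:geo}

We turn to the setting of \cite{vdSM18,GHR21} and \cite[Sec.~5]{GH21}. Let $\Dc$ and $\Lc$ be $n$-dimensional subspaces of $\R^n\times\R^n$. The subspace $\Dc$ is \emph{maximally dissipative} if $e^Tf\leq0$ for all $(e,f)\in\Dc$. The subspace $\Lc$ is \emph{nonnegative Lagrangian} if the bilinear form
\begin{align}
\label{form}
\big((z,e),(\tilde z,\tilde e)\big)\mapsto\tilde e^Tz
\end{align}
is symmetric and positive semidefinite on $\Lc$. A \emph{trajectory} is a smooth pair of a state $z$ and an effort $e$ with
\[
(z(t),e(t))\in\Lc,\qquad(e(t),\dot z(t))\in\Dc,
\]
and its \emph{dissipated power} is $p(t)\coloneqq-e(t)^T\dot z(t)$. Our sign convention is such that $(z,\dot z)$ lies in the product
\[
\Dc\Lc\coloneqq\{(z,f)~|~(z,e)\in\Lc\text{ and }(e,f)\in\Dc\text{ for some }e\}.
\]
We call $\Dc\Lc$ \emph{regular} if $\Dc\Lc=\ran\begin{smallbmatrix}E\\A\end{smallbmatrix}$ for a regular pencil $sE-A$, and \emph{stable} if in addition $\ddt Ex=Ax$ is stable. A dH DAE \eqref{dh} with a regular pencil corresponds to the graph $\Dc$ of $J-R$ and to $\Lc=\ran\begin{smallbmatrix}E\\Q\end{smallbmatrix}$.

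Let $\Dc$ be maximally dissipative and let $\Uc$ be the space of its first components. If $(0,g)\in\Dc$, then dissipativity forces $g\in\Uc^\perp$, and counting dimensions shows that every $g\in\Uc^\perp$ occurs. Hence
\begin{align}
\label{Drep}
\Dc=\{(e,(J-R)e+g)~|~e\in\Uc,\ g\in\Uc^\perp\}
\end{align}
with unique matrices $J=-J^T$ and $R\geq0$ which vanish on $\Uc^\perp$. Along trajectories we have $p=e^TRe$, so $\Dc$ is lossless exactly if $R=0$. Put $\Xc\coloneqq\ran R$. If $\ker R\subseteq\ker J$, then $J$ and $R$ leave $\Xc$ invariant and vanish on $\Xc^\perp$, and $R|_\Xc>0$.

\begin{thm}
\label{thm:geo}
Let $\Dc$ be maximally dissipative and written as in \eqref{Drep}. Then the following are equivalent.
\begin{itemize}
\item[\rm (a)] If $\Lc$ is nonnegative Lagrangian and $\Dc\Lc$ is regular, then $\Dc\Lc$ is stable.
\item[\rm (b)] $\ker R\subseteq\ker J$.
\end{itemize}
If $R\neq0$, they are also equivalent to the following.
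\begin{itemize}
\item[\rm (c)] There is $M\geq0$ such that $p(t)\leq M^2p(0)$ for all nonnegative Lagrangian $\Lc$, all trajectories and all $t\geq0$.
\end{itemize}
In that case the least such $M$ is $\Omega(J|_\Xc,R|_\Xc)$, to which Theorem~\ref{thm:main} applies.
\end{thm}
\begin{proof}
If $Q\geq0$ vanishes on $\Uc^\perp$, then
\[
\Lc_Q\coloneqq\{(z,Qz+g)~|~z\in\Uc,\ g\in\Uc^\perp\}
\]
is nonnegative Lagrangian. With the orthogonal projector $P$ onto $\Uc$, the product $\Dc\Lc_Q$ is represented by the regular pencil $sP-(DQ+I-P)$. Its trajectories are
\begin{align}
\label{traj}
z(t)=\exp(tDQ)z_0,\qquad e(t)=\exp(tQD)Qz_0,\qquad z_0\in\Uc.
\end{align}

Suppose that (b) fails. Then there is a unit vector $v\in\Uc$ with $Rv=0$ and $Jv\neq0$. For $Q=vv^T$ we obtain the unbounded solution $z(t)=v+tJv$, so (a) fails. Assume in addition $R\neq0$. As $Q$ runs through the positive definite maps on $\Uc$, the vector $QJv$ runs through an open subset of $\Uc$. We can therefore choose such a $Q$ with $RQJv\neq0$. The trajectory \eqref{traj} with $e(0)=v$ has $p(0)=0$ and $R\dot e(0)\neq0$. Thus $p(t)>0$ for small $t>0$, and (c) fails as well.

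From now on assume (b). To prove (a), let $\Dc\Lc=\ran\begin{smallbmatrix}E\\A\end{smallbmatrix}$ with $sE-A$ regular, and complexify all subspaces. Let $Ax_1=\lambda Ex_1$ with $x_1\neq0$ and $\re\lambda\geq0$, and put $z_1\coloneqq Ex_1$. Regularity gives $z_1\neq0$. It also gives
\begin{align}
\label{notperp}
z_1\notin\Uc^\perp.
\end{align}
Indeed, $\{0\}\times\Uc^\perp\subseteq\Dc\Lc$, so otherwise $(z_1,\sigma z_1)\in\Dc\Lc$ and $\det(\sigma E-A)=0$ for all $\sigma\in\C$.

There is $e_1\in\Uc$ with $(z_1,e_1)\in\Lc$ and $\lambda z_1-De_1\in\Uc^\perp$. Then
\[
0\leq(\re\lambda)\,e_1^*z_1=-e_1^*Re_1,
\]
so $Re_1=0$, and $Je_1=0$ by (b). Hence $\lambda z_1\in\Uc^\perp$, and \eqref{notperp} shows $\lambda=0$.

If this eigenvalue were not semi-simple, we could choose $x_1$ such that $Ax_2=Ex_1$ has a solution $x_2$. Then there is $e_2\in\Uc$ with $(Ex_2,e_2)\in\Lc$ and $z_1-De_2\in\Uc^\perp$. We obtain $e_1^*z_1=e_1^*De_2=0$. The Cauchy--Schwarz inequality for the form \eqref{form} now yields $e_2^*z_1=0$, and taking real parts gives $e_2^*Re_2=0$. By (b) we get $De_2=0$, which contradicts \eqref{notperp}. This proves (a).

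Finally, let $R\neq0$. Write $\Omega\coloneqq\Omega(J|_\Xc,R|_\Xc)$, let $\Pi$ be the orthogonal projector onto $\Xc$, and consider
\[
\Lc'\coloneqq\{(\Pi z,\Pi e)~|~(z,e)\in\Lc,\ z\in\Xc\oplus\Uc^\perp,\ e\in\Uc\}\subseteq\Xc\times\Xc.
\]
For $z\in\Xc\oplus\Uc^\perp$ and $\tilde e\in\Uc$ we have $\tilde e^Tz=(\Pi\tilde e)^T\Pi z$. Thus \eqref{form} is symmetric and positive semidefinite on $\Lc'$. Symmetry implies $\dim\Lc'\leq\dim\Xc$, so that $\Lc'=\ran\begin{smallbmatrix}E'\\Q'\end{smallbmatrix}$ for an admissible pair $(E',Q')$ on $\Xc$.

Let $(z,e)$ be a trajectory. By (b) and \eqref{Drep} we have $\dot z\in\Xc\oplus\Uc^\perp$ and $\Pi\dot z=D\Pi e$. Since also $(\dot z,\dot e)\in\Lc$ and $\dot e\in\Uc$, we can write $(\Pi\dot z,\Pi\dot e)=(E'x,Q'x)$ with a smooth function $x$, and then $\ddt E'x=DQ'x$. We apply \eqref{input} on $\Xc$, with $B=0$ and the second norm. As $(D|_\Xc)^{-1}E'x=\Pi e$, this gives $p(t)\leq\Omega^2p(0)$. The trajectories \eqref{traj}, with $Q$ positive definite on $\Xc$ and zero on $\Xc^\perp$, show together with \eqref{sup} that no smaller constant is possible.
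\end{proof}

\begin{rem}
Condition (b) says that $R-J$ is sectorial. It is the counterpart, on the side of $\Dc$, of the condition $\ker Q\subseteq\ker E$ from \cite{GH21}. The equivalence of (a) and (b) rests on the kind of Jordan chain argument used in \cite{MMW18}. If $\Dc$ is the graph of $J-R$ with $R\neq0$ singular and (b) holds, then all regular dH DAEs \eqref{dh} are stable and the dissipated power obeys a uniform bound. By Proposition~\ref{prop:nec}, the state does not.
\end{rem}

\section{Conclusion}

For fixed $J$ and $R>0$ we determined the worst growth of $\|Ex\|_{R^{-1}}$ in \eqref{dh} over all nonnegative Hamiltonians, up to an additive error $O(\mu)$. By Theorem~\ref{thm:main} it is governed by two numbers: the largest modulus of the eigenvalues $\pm ik_j$ of $R^{-1}J$, and the Hirsch index of the $k_j$. The same constant bounds the response of descriptor systems to integrable inputs, see Proposition~\ref{prop:dae}. If $R$ is singular and $J-R\neq0$, there is no uniform bound for the state. In the geometric formulation, all regular products with nonnegative Lagrangian subspaces are stable exactly if $\ker R\subseteq\ker J$. If this holds and $R\neq0$, then Theorem~\ref{thm:geo} identifies the optimal bound for the dissipated power as the square of the overshoot on $\ran R$.

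\begin{thebibliography}{vdSM18}

\bibitem[CS63]{CS63}
D.~Carlson and H.~Schneider.
\newblock Inertia theorems for matrices: the semidefinite case.
\newblock {\em J. Math. Anal. Appl.}, 6:430--446, 1963.

\bibitem[Fos24]{Fos24}
R.~M. Foster.
\newblock A reactance theorem.
\newblock {\em Bell System Tech. J.}, 3:259--267, 1924.

\bibitem[GH21]{GH21}
H.~Gernandt and F.~E. Haller.
\newblock On the stability of port-Hamiltonian descriptor systems.
\newblock arXiv:2105.08934, 2021.

\bibitem[GHR21]{GHR21}
H.~Gernandt, F.~E. Haller, and T.~Reis.
\newblock A linear relation approach to port-Hamiltonian differential-algebraic equations.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 42:1011--1044, 2021.

\bibitem[Hir05]{Hir05}
J.~E. Hirsch.
\newblock An index to quantify an individual's scientific research output.
\newblock {\em Proc. Natl. Acad. Sci. USA}, 102:16569--16572, 2005.

\bibitem[Lan13]{Lan13}
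E.~Landau.
\newblock Absch\"atzung der Koeffizientensumme einer Potenzreihe.
\newblock {\em Arch. Math. Phys. (3)}, 21:42--50 and 250--255, 1913.

\bibitem[LT84]{LT84}
R.~J. LeVeque and L.~N. Trefethen.
\newblock On the resolvent condition in the Kreiss matrix theorem.
\newblock {\em BIT}, 24:584--591, 1984.

\bibitem[MMW18]{MMW18}
C.~Mehl, V.~Mehrmann, and M.~Wojtylak.
\newblock Linear algebra properties of dissipative Hamiltonian descriptor systems.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 39:1489--1519, 2018.

\bibitem[Sch16]{Sch16}
F.~L. Schwenninger.
\newblock On measuring unboundedness of the $H^\infty$-calculus for generators of analytic semigroups.
\newblock {\em J. Funct. Anal.}, 271:49--84, 2016.

\bibitem[Spi91]{Spi91}
M.~N. Spijker.
\newblock On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem.
\newblock {\em BIT}, 31:551--555, 1991.

\bibitem[vdSM18]{vdSM18}
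A.~J. van~der Schaft and B.~Maschke.
\newblock Generalized port-Hamiltonian DAE systems.
\newblock {\em Systems Control Lett.}, 121:31--37, 2018.

\end{thebibliography}

\end{document}
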